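# Complexity Sustains Hierarchy: When Evolving Competitors with Many Traits Stay Nearly Transitive

Claude

*Autonomous unpublished manuscript*

## Abstract

Similar competitors are nearly transitive wherever the selection gradient is nonzero. Yet selection can drive a population towards a zero of that gradient, and mutation erodes similarity. Should evolution sustain hierarchy at all? We prove that it does when enough traits matter. Consider an asexual population of $V$ competitors with Gaussian mutations in $\mathbb R^T$, playing a smooth zero-sum game. Suppose the game has $k$ effective traits: wherever the gradient is small, its Jacobian has stable rank at least $k$ and third derivatives are small at the scale of mutation. For quadratic games this is a condition on one matrix, and allows every mutation size. Suppose also that the population descends from one founder at which the gradient is not too small, and that selection never prefers a competitor to one who does better against every current opponent. Then the expected proportion of cyclic competition in generation $t$ is at most $(\log(Vtk))^C/k$, where $C$ depends only on the number of offspring per survivor. The game may have attracting interior equilibria. A quadratic example shows that the bound is sharp up to the power of the logarithm, and that hierarchy can fail once $V$ is exponential in $k$. If selection is instead noisy, so that every set of survivors has probability at least $p$, we obtain the bound $\mathcal O((\log k)^6/k)$ for arbitrary founders and all $t\ge k$, with a constant depending on $V$ and $p$.

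## 1 Introduction

### 1.1 Motivation

Competitors who are alike can usually be ranked. Does evolution keep them that way?

Most conceivable competitive systems are full of rock-paper-scissors cycles, while most observed systems are close to hierarchies. Cebra and Strang [1] proposed a domain-independent explanation. A smooth performance function is nearly linear on a small neighborhood, and a linear performance function is a difference of ratings. A population that concentrates where the selection gradient is nonzero therefore becomes transitive. Their simulations of mutation and truncation selection often ended in near-perfect hierarchies, even for highly cyclic games.

Two gaps separate that theorem from an evolutionary explanation. First, concentration is a hypothesis. Second, evolution works against the other hypothesis, since a population that settles in the interior of trait space should settle where the gradient vanishes. The second gap is serious. For quadratic games and infinite Gaussian populations under the replicator equation with diffusion, cyclicity survives at an interior equilibrium however small the mutations are [2]. The existing theory thus predicts lasting hierarchy mainly when the population is pressed against a boundary, or when distinct traits do not interact.

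We close both gaps for finite asexual populations with many effective traits. No selection rule can hold such a population close enough to an equilibrium to cancel the gradient. The remaining gradient orders close relatives into a hierarchy. Selection along that hierarchy eliminates all but one family, so the competitors remain close relatives. In short, ***complexity sustains hierarchy.***

Our main result, Theorem 2, makes this loop rigorous. Take a game with $k$ effective traits, a single founder away from equilibrium, and any selection rule that respects dominance. These terms are defined below. Then the expected proportion of cyclic competition vanishes as $k\to\infty$, uniformly over population sizes and times up to $\exp(k^c)$, for some $c>0$. No assumption is made about where the population travels, or about the size of the cyclic block of the Hessian relative to the transitive block.

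### 1.2 Definitions

**Performance.** Traits lie in $\mathbb R^T$. A performance function $f(x,y)=-f(y,x)$ gives the advantage of $x$ over $y$. We assume that $f$ is $C^3$, and that its third derivative, as a trilinear form on $\mathbb R^{2T}$, has norm at most $M$ everywhere. We exclude linear $f$, which are perfectly transitive. The selection gradient and its Jacobian are
$$g(z)=\nabla_xf(z,z),\qquad J(z)=Dg(z)=H_{xx}(z,z)+H_{xy}(z,z).$$
The Hessian block $H_{xx}$ is symmetric and $H_{xy}$ is skew-symmetric [1]. We write $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm Fro}$ is the Frobenius norm.

**Cyclicity.** Competitors $x_1,\dots,x_V$ define a flow $F_{ij}=f(x_i,x_j)$ on the complete graph. The Helmholtz-Hodge decomposition [3, 4] projects $F$ orthogonally onto the rating differences. The ratings are $r_i=V^{-1}\sum_jF_{ij}$, and the cyclic component is $(F_c)_{ij}=F_{ij}-r_i+r_j$. We use two measures of cyclicity:
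$$\mathcal I=\frac{\sum_{i<j}(F_c)_{ij}^2}{\sum_{i<j}F_{ij}^2},\qquad \mathcal K=\text{the proportion of triples that form an advantage cycle}.$$
Set $\mathcal I=0$ if $F=0$. A subscript $t$ refers to generation $t$.

**Evolution.** Fix integers $N,b\ge2$ and a mutation size $\sigma>0$. Let $V=bN$. Generation $0$ consists of at most $N$ founders, who have $V$ children between them. In each later generation a selection rule keeps $N$ of the $V$ competitors, and each survivor has $b$ children. The children form the next generation. A child has its parent's traits plus an independent $\mathcal N(0,\sigma^2I)$ vector. We count the founders as the survivors of generation $0$.

The rule may use the entire history and its own randomness, but not future mutations. The *depth* $D_t$ is the number of generations back to the most recent common ancestor of generation $t$. It is infinite if there is no such ancestor.

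Say that $x$ *dominates* $x'$ if $f(x,y)>f(x',y)$ for every $y$ in their generation. A rule *respects dominance* if it never keeps $x'$ while discarding an $x$ that dominates it. Examples include keeping the $N$ competitors with the highest rating, the highest expected win rate, or the highest payout against any common mixture of current opponents. Selection by expected win rate is the process of [1] without sampling noise or boundaries.

**Effective traits.** Measure the nonlinearity of $f$ near $z$ by
$$h(z)=\|J(z)\|_{\rm Fro}+M\sigma T^{3/2}.$$
For $2\le k\le T$, the game has *$k$ effective traits* at mutation size $\sigma$ if
$$|g(z)|<k\sigma h(z)\quad\Longrightarrow\quad \|J(z)\|_{\rm Fro}\ge\max\big\{\sqrt k\,\|J(z)\|,\ M\sigma T^{3/2}\big\}.\tag{E}$$
Condition (E) constrains only points where the gradient is small. For quadratic $f$ we have $M=0$, so (E) holds for every $\sigma$ if the stable rank $\|J\|_{\rm Fro}^2/\|J\|^2$ is at least $k$.

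The founders are *away from equilibrium* if each founder $z$ satisfies
$$|g(z)|\ge\sqrt k\,\sigma h(z).\tag{F}$$

Throughout, $c$ and $C$ are positive constants that depend only on $b$. They may change from line to line.

### 1.3 Concentration Mechanisms

The closest earlier results are [1] and [2]. The first proves convergence to transitivity in expectation for a prescribed concentrating distribution with nonzero gradient. The second proves convergence in probability, and solves the Gaussian replicator dynamics for quadratic games. There, concentration comes from an attracting equilibrium. Here it comes from shared ancestry. We borrow ideas from two other areas.

First, it is well known that finite populations stall at a distance from a fitness optimum that grows with dimension. This is the residual distance of evolution strategies with fixed mutation strength [5], and the drift load in Fisher's geometric model [6]. Lemma 1 is a version of this effect for frequency-dependent games and arbitrary selection rules.

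Second, truncation selection on a fixed linear score is the Brunet-Derrida particle system. Its genealogy was predicted to have time scale $(\log N)^3$ [7]. This was proved for a related model with absorption in [9], and a lower bound of that order for the Brownian system appears in [10]. We need an upper bound that tolerates ranking errors, because our competitors are only approximately transitive. We prove such a bound in Lemma 3. The proof uses the monotone coupling of [8], along with exponential weights and moment estimates in a strip in the manner of [9, 11].

### 1.4 Overview

Why should many traits help? Suppose that $f$ is quadratic, has an equilibrium at the origin, and that all singular values of $J$ are near one.

Over $n$ generations, selection chooses among $Nb^n$ possible lines of descent. Any one line ends unusually close to the origin with probability $e^{-cT}$. So, if $n$ is a small multiple of $T$ and $\log N\ll T$, no line does. The population stays at distance at least of order $\sigma\sqrt{nT}\asymp\sigma T$ from the origin.

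At that distance, siblings differ in rating by at least about $\sigma^2T$. Their cyclic interaction is only about $\sigma^2\sqrt T$. The squared ratio is $1/T$. The same estimate covers cousins, provided their common ancestor is recent. The main work is to show that it stays recent.

Section 2 develops these steps. Section 3 gives examples and a lower bound. Most proofs are in the Appendices.

## 2 Results

We assume (E) throughout this section.

### 2.1 Persistence of the Gradient

**Lemma 1 (Selection Cannot Cancel the Gradient).** *Use any selection rule. Suppose that $s\ge k/2$, or that (F) holds. Then, with probability at least $1-CNe^{-ck}$, every survivor $a$ of generation $s$ satisfies*
$$|g(a)|\ge c\sqrt k\,\sigma h(a).$$

The lemma applies even to a rule designed to steer the population into an equilibrium.

### 2.2 Local Expansion Within a Family

Selection biases the mutations that are passed on. To avoid that bias, imagine that discarded competitors also reproduce, as do all of their descendants. The *potential descendants* of a survivor are its descendants in this unselected tree.

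**Lemma 2 (Families Compete Linearly).** *Use any selection rule. Fix a generation $s$ and an integer $\tau\ge\log V$. With probability at least $1-e^{-2\tau}$, the following holds for every survivor $a$ of generation $s$ and every $1\le m\le\tau$. Any two potential descendants $x,y$ of $a$ in generation $s+m$ satisfy*
$$|f(x,y)-g(a)^\intercal(x-y)|\le C\tau^3\sigma^2h(a),\qquad |x-a|\le C\tau\sigma\sqrt T.$$

When both lemmas apply, define the local rating $u(x)=g(a)^\intercal x/(\sigma|g(a)|)$. Each mutation changes $u$ by a standard normal variable, and
$$\left|\frac{f(x,y)}{\sigma|g(a)|}-\big(u(x)-u(y)\big)\right|\le\eta,\qquad \eta=\frac{C\tau^3}{\sqrt k}.\tag{1}$$
Thus a single rating predicts every contest within the family.

**Theorem 1 (Kinship Suppresses Cyclicity).** *Assume (E) and use any selection rule. Suppose that $t\ge k$, or that (F) holds. Then, for every integer $\tau\ge\log(Vk)$,*
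$$\mathbb E\big[(\mathcal I_t+\mathcal K_t)\mathbf 1\{D_t\le\tau\}\big]\le \frac{C\tau^6}{k}.$$

It remains to bound the depth. For a fixed population size, noise suffices.

**Corollary 1 (Noisy Selection).** *Assume (E). Suppose that in every generation, given the history, each set of $N$ competitors is kept with probability at least $p>0$. Then, for arbitrary founders and every $t\ge k$,*
$$\mathbb E[\mathcal I_t+\mathcal K_t]\le C(b,N,p)\,\frac{(\log k)^6}{k}.$$

**Proof.** Let $\ell=\lceil\log_bN\rceil$ and pick a survivor. With probability at least $p^\ell$, each of the next $\ell$ selections keeps as many of its descendants as possible. They then make up all of the survivors. Hence $\Pr\{D_t>\tau\}\le(1-p^\ell)^{\lfloor(\tau-1)/\ell\rfloor}$ for $\tau<t$. Choose $\tau=\lceil C(b,N,p)\log k\rceil\ge\log(Vk)$ to make this at most $1/k$, and apply Theorem 1. If this $\tau$ is at least $t$, then $\tau\ge k$ and the claim is trivial. $\blacksquare$

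The corollary covers, for example, ranking each competitor by its own record in a fixed number of independent games whose win probabilities are bounded away from $0$ and $1$. Its constant grows rapidly with $N$.

### 2.3 Trait Concentration

What keeps a large population closely related when selection has no noise? The hierarchy itself does.

Consider $N$ particles on the line. In each generation every particle has $b$ children, displaced by independent standard normal steps. A rule that cannot see the future keeps $N$ children. Call a generation *$\delta$-accurate* if no discarded child lies more than $\delta$ above a survivor.

**Lemma 3 (Fixation Under Approximate Ranking).** *There is a $C$ such that the following holds with $\delta=(\log V)^{-C}$, for any initial positions and any rule. The probability that generations $1,\dots,n$ are all $\delta$-accurate, and that the survivors of generation $n$ descend from more than one initial particle, is at most $N2^{-\lfloor n\delta\rfloor}$.*

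By (1), a rule that respects dominance is $2\eta$-accurate for the local rating. A recent common ancestor therefore makes the ranking accurate, and an accurate ranking produces a new common ancestor. Iterating gives our main result.

**Theorem 2 (Complexity Sustains Hierarchy).** *Suppose that:*

1. *the game has $k$ effective traits in the sense of (E),*
2. *there is a single founder, which satisfies (F), and*
3. *selection respects dominance.*

*For $t\ge1$ let $\Lambda=\log(Vtk)$. Then*
$$\mathbb E[\mathcal I_t+\mathcal K_t]\le\frac{\Lambda^C}{k}.$$
*Moreover, with probability at least $1-\Lambda^C/k$, generation $t$ has depth at most $\Lambda^C$ and diameter at most $\Lambda^C\sigma\sqrt T$. The exponent $C$ depends only on $b$.*

A diverse founding population can also enter this regime.

**Corollary 2 (Diverse Founders).** *Let $N=b^\ell$ and select by rating. Fix $N$ founders with nonzero gradient, each with $b$ children. Suppose that (E) holds for all small $\sigma$. Suppose also that, when $\sigma=0$, descendants of different founders never tie in rating during the first $\ell$ generations. Then*
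$$\mathbb E[\mathcal I_t+\mathcal K_t]\le\Lambda^C/k+o(1)\quad\text{as }\sigma\to0,\text{ uniformly in }t>\ell.$$

## 3 Demonstration

### 3.1 Games with Many Effective Traits

*Random quadratic games.* Every $T\times T$ matrix is the Jacobian of a quadratic game. If its entries are independent standard normals, then $\|J\|_{\rm Fro}\sim T$ and $\|J\|\sim2\sqrt T$. So, with probability tending to one, (E) holds with $k=T/5$ for every $\sigma$.

*Smooth games with many curved directions.* If $\|J(z)\|\le K$ and $\|J(z)\|_{\rm Fro}\ge\sqrt T$ everywhere, and $T\ge2K^2$, then (E) holds with $k=T/K^2$ whenever $M\sigma T\le1$.

*Trigonometric games.* Let $f$ be a smooth periodic function plus a linear one. If $J$ has stable rank greater than $k$ at every zero of $g$, then compactness gives (E) for all small $\sigma$.

### 3.2 An Interior Equilibrium

Let $T$ be even, let $A$ be skew-symmetric and orthogonal, and set
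$$f(x,y)=\tfrac12|y|^2-\tfrac12|x|^2+x^\intercal Ay.\tag{2}$$
The origin beats every other competitor. Here $J=A-I$ and $J^\intercal J=2I$. So (E) holds with $k=T$, and (F) reads $|z|\ge\sigma T$.

In a large isotropic Gaussian population centered at the origin, half of competition is cyclic, regardless of the variance [1]. Theorem 2 gives a proportion of at most $\Lambda^C/T$ for the evolving population. The next result shows that the rate $1/k$ cannot be improved, and that some dependence on population size is necessary.

**Theorem 3 (Large Populations Restore Cycles).** *Play the game (2), select by rating, and start from one founder with $|z|=\sigma T$. There are constants $c_1,c,C$ such that, if $T\ge C$, $N\ge T^C$ and $t=\lfloor c_1\min\{\log N,T\}\rfloor$, then*
$$\mathbb E[\mathcal I_t]\ge c\min\left\{1,\frac{\log N}{T}\right\}.$$

## 4 Discussion

Under the hypotheses of Theorem 2, both assumptions of the similarity mechanism follow from the dynamics. The population stays concentrated because it shares a recent ancestor. The gradient stays large because selection has too few offspring to choose from. Neither fact requires a boundary, or a game that is globally close to transitive.

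Theorem 1 also refines the suggestion in [1] that cycles need diversity. In a game with many effective traits, appreciable cyclicity requires lineages that have been separate for at least about $k^{1/6}$ generations, provided $\log V\ll k^{1/6}$ and $t\ge k$. This holds for every selection rule, including rules designed to promote cycles.

The results have limits. We treat asexual reproduction, a fixed mutation size, and an unbounded trait space. The exponents are not optimized, so the bounds give no numerical information at the dimensions $T\le32$ simulated in [1]. We do not know whether the dependence on $t$ in Theorem 2 can be removed. Theorem 3 concerns a specified generation, and does not describe a steady state. Finally, Theorems 2 and 3 place the population size at which hierarchy can first fail between $\exp(k^c)$ and $\exp(k)$, over times polynomial in $k$. The correct exponent remains open.

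## 5 Appendices

### 5.1 Supplemental Calculations

We use the following standard facts. Here $G$ is a standard normal vector.

- **(G1)** If $\Phi$ is $\lambda$-Lipschitz, then $\Pr\{\Phi(G)>\mathbb E\Phi(G)+\lambda s\}\le e^{-s^2/2}$ [12].
- **(G2)** For any vector $v$ and matrix $B$, $\Pr\{|v+BG|\le s\}\le\Pr\{|BG|\le s\}$ [13].
- **(G3)** For $a_i\ge0$, $\Pr\{\sum a_iG_i^2<\sum a_i-2(s\sum a_i^2)^{1/2}\}\le e^{-s}$ [14, Lemma 1].
- **(G4)** A quadratic polynomial $Q$ in $G$ satisfies $\|Q\|_{L^p}\le(p-1)\|Q\|_{L^2}$ for $p\ge2$ [15].
- **(G5)** If $G$ is conditioned on a convex set of positive measure, then $\operatorname{Var}\Phi\le\mathbb E|\nabla\Phi|^2$ under the conditional law [16].

Let $\mathcal F_s$ be the history up to and including selection in generation $s$. The survivors of generation $s$ have $Nb^m$ potential descendants in generation $s+m$. Given $\mathcal F_s$, each differs from its ancestor by a $\mathcal N(0,m\sigma^2I)$ vector.

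**Proof of Lemma 1.** Let $n=\lfloor c_0k\rfloor$, where $c_0\le 2^{-10}$ and $c_0\log b\le1/16$. We may assume $c_0k\ge1$, since otherwise the claim is trivial for large $C$. Then $n\ge c_0k/2$.

Put $m=\min\{n,s\}$. Let $z$ be a survivor of generation $s-m$, and let $a=z+\xi$ be a potential descendant in generation $s$. If $m<n$, then $z$ is a founder and (F) holds. Write $J=J(z)$ and $h=h(z)$. Given $\mathcal F_{s-m}$, the following hold with probability at least $1-3e^{-k/8}$:

(a) $|\xi|\le2\sigma\sqrt{nT}$;

(b) $|J\xi|\le\sigma\sqrt n\,(\|J\|_{\rm Fro}+\sqrt k\|J\|)$;

(c) if $m=n$ and $\|J\|_{\rm Fro}\ge\sqrt k\|J\|$, then $|g(z)+J\xi|\ge\frac12\sigma\sqrt n\|J\|_{\rm Fro}$.

Parts (a) and (b) follow from (G1) and $k\le T$. For (c), apply (G2), then (G3) with $s=k/8$ and $a_i$ the squared singular values of $J$. These satisfy $\sum a_i^2\le\|J\|_{\rm Fro}^4/k$. A union bound over all potential descendants fails with probability at most $3Nb^ne^{-k/8}\le3Ne^{-k/16}$.

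The map $J(\cdot)$ is $2M$-Lipschitz in operator norm. Since $n\le c_0T$, part (a) gives
$$h(a)\le h+2M\sqrt T|\xi|\le2h,\qquad |g(a)-g(z)-J\xi|\le M|\xi|^2\le4\sqrt{c_0}\,\sigma\sqrt n\,h.$$

If $|g(z)|\ge k\sigma h$, then (b) gives $|g(a)|\ge k\sigma h(1-2\sqrt{c_0}-4c_0)\ge k\sigma h/2$.

Otherwise (E) gives $\|J\|_{\rm Fro}\ge\max\{\sqrt k\|J\|,h/2\}$. If $m=n$, then (c) gives
$$|g(a)|\ge(\tfrac14-4\sqrt{c_0})\sigma\sqrt n\,h\ge\tfrac18\sigma\sqrt n\,h.$$
If $m<n$, then (F) and (b) give $|g(a)|\ge\sqrt k\sigma h-3\sigma\sqrt n\,h\ge\sqrt k\sigma h/2$.

In every case $|g(a)|\ge c\sqrt k\,\sigma h(a)$. $\blacksquare$

**Proof of Lemma 2.** Condition on $\mathcal F_s$. Write $x=a+\xi$ and $y=a+\xi'$. Each displacement has covariance $m\sigma^2I$. Their cross-covariance is $m'\sigma^2I$, where $m'\le m$ counts the shared mutations. By Taylor's theorem and alternation,
$$f(x,y)-g(a)^\intercal(x-y)=Q+R,\qquad Q=\tfrac12\xi^\intercal H_{xx}\xi-\tfrac12\xi'^\intercal H_{xx}\xi'+\xi^\intercal H_{xy}\xi',$$
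with $|R|\le M(|\xi|+|\xi'|)^3/6$.

The first two terms of $Q$ have opposite means, and each has standard deviation at most $m\sigma^2\|H_{xx}\|_{\rm Fro}$. By skew-symmetry, the third equals $\xi^\intercal H_{xy}(\xi'-\frac{m'}m\xi)$, in which the two random vectors are independent. Its $L^2$ norm is at most $m\sigma^2\|H_{xy}\|_{\rm Fro}$. Both blocks have Frobenius norm at most $\|J(a)\|_{\rm Fro}$.

Apply (G4) to $Q$, and the bound $\|\,|\xi|\,\|_{L^q}\le\sigma\sqrt{qmT}$ to $R$. For $p\ge2$,
$$\|Q+R\|_{L^p}\le C(pm)^{3/2}\sigma^2h(a).$$
A random variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}$. There are at most $\tau N^2b^{2\tau}\le e^{C\tau}$ pairs $(x,y)$. Take $p$ to be a large multiple of $\tau$, and apply a union bound to $|Q+R|$ and $|\xi|$. $\blacksquare$

**Proof of Theorem 1.** We may assume $\tau^6\le k$. Then $\tau\le k/2$ and $N\le\exp(k^{1/6})$. Apply Lemmas 1 and 2 to every generation $s\ge0$ with $t-\tau\le s<t$. The total failure probability is at most $\tau(CNe^{-ck}+e^{-2\tau})\le C/k$.

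On $\{D_t\le\tau\}$, let $a$ be the most recent common ancestor. Both this event and $a$ are $\mathcal F_{t-1}$-measurable. Outside the failure event, $g(a)\ne0$ and (1) holds for all pairs in generation $t$. Given $\mathcal F_{t-1}$, and whenever $g(a)\neq0$, the local ratings $u_1,\dots,u_V$ are independent normals of variance one.

Let $U_{ij}=u_i-u_j$, and regard flows as vectors indexed by $i<j$. Since $U$ is a rating difference, $\mathcal I_t$ is at most the squared sine of the angle between $F$ and $U$. By (1), the squared distance from $U$ to the line through $F$ is at most $\binom V2\eta^2$. Also $|U|^2=V\sum_i(u_i-\bar u)^2$. So, when (1) holds,
$$\mathcal I_t\le\frac{(V-1)\eta^2}{2\sum_i(u_i-\bar u)^2}.$$
By (G2), the sum stochastically dominates a $\chi^2_{V-1}$ variable, whose reciprocal has mean $1/(V-3)$. Since $V\ge4$, the right side has conditional mean at most $2\eta^2$.

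If a triple forms a cycle, then by (1) the three rating differences around it are each at least $-\eta$. They sum to zero, so each has absolute value at most $2\eta$. That event has conditional probability at most $(4\eta)^2/2\pi\le3\eta^2$.

The required expectation is therefore at most $5\eta^2+C/k$. $\blacksquare$

**Proof of Theorem 2.** Take $\delta$ from Lemma 3, which is proved in Section 5.2. Choose $\tau=\lceil\Lambda^{C_1}\rceil\ge\Lambda$ with $C_1$ so large that $N2^{-\lfloor\tau\delta\rfloor}\le1/(tk)$. We may assume $k\ge\Lambda^{C_2}$ for a large constant $C_2$, since otherwise both claims are trivial.

Let $\mathcal G$ be the event that the conclusions of Lemma 1, and of Lemma 2 with $2\tau$ in place of $\tau$, hold for all $s<t$. Then
$$\Pr(\mathcal G^c)\le t(CNe^{-ck}+e^{-4\tau})\le C/k.$$
On $\mathcal G$, inequality (1) holds for families up to $2\tau$ generations deep, with $\eta\le\delta/2$ if $C_2$ is large.

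Let $S_j$ be the event that the survivors of generation $j\tau$ descend from one survivor of generation $(j-1)\tau$. There is one founder, so $S_1$ always holds.

Suppose $j\tau<t$. On $S_j$, call that ancestor $a_j$. If $g(a_j)\ne0$, let $u$ be its local rating. The function $u$ is $\mathcal F_{j\tau}$-measurable. So, given $\mathcal F_{j\tau}$, the values of $u$ in later generations form a particle system of the kind in Lemma 3.

On $S_j\cap\mathcal G$, inequality (1) applies to all pairs in each of the generations $j\tau+1,\dots,(j+1)\tau$. If $u(x)-u(x')>\delta$ in one of them, then for every opponent $y$,
$$f(x,y)-f(x',y)\ge\sigma|g(a_j)|\,\big(u(x)-u(x')-2\eta\big)>0.$$
Thus $x$ dominates $x'$. Since selection respects dominance, these generations are all $\delta$-accurate. Lemma 3 now gives
$$\Pr\big((S_j\cap\mathcal G)\setminus S_{j+1}\big)\le\frac1{tk}.$$

Sum over $j$. With probability at least $1-C/k$, the event $\mathcal G$ holds along with every $S_j$ for which $j\tau<t$. Then $D_t\le2\tau$, and Lemma 2 bounds the diameter by $C\tau\sigma\sqrt T$. Finally, Theorem 1 gives $\mathbb E[\mathcal I_t+\mathcal K_t]\le C\tau^6/k$. Since $\Lambda>2$, the constants can be absorbed into the exponent. $\blacksquare$

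**Proof of Corollary 2.** When $\sigma=0$, selection in generation $s\le\ell$ keeps exactly $N/b^s$ complete families, each of size $b^s$. One family remains after generation $\ell$. The rating gaps between families are strict, so by continuity the same happens with probability $1-o(1)$ as $\sigma\to0$. Condition (F) holds for small $\sigma$. The proof of Theorem 2 used a single founder only to obtain $S_1$, and to bound $D_t$ for $t\le\tau$. Taking $\tau\ge\ell$, both follow from this event when $t>\ell$. $\blacksquare$

**Proof of Theorem 3.** Rescale so that $\sigma=1$. For a distribution with mean $\mu$ and covariance $\Sigma$, put
$$r(x)=-\tfrac12|x-A\mu|^2,\qquad \alpha=\operatorname{tr}(A\Sigma A^\intercal\Sigma),\qquad\beta=2\operatorname{Var}r.$$
For the empirical distribution of a generation, $r$ is the rating up to a constant, and $(F_c)_{ij}=(x_i-\mu)^\intercal A(x_j-\mu)$. Hence $\mathcal I=\alpha/(\alpha+\beta)$.

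Ratings almost surely do not tie, so the survivors of generation $s$ are exactly the competitors in some closed ball $B_s$. Generation $t$ therefore consists of the potential descendants whose ancestral paths lie in the random convex set
$$\Gamma=\{(x_1,\dots,x_t):x_s\in B_s\text{ for all }s<t\}.$$
They make up a fraction $b^{1-t}$ of all potential descendants. Let $\gamma$ be the law of a standard Gaussian random walk started at the founder $z$. Let $\nu$ be the law of $x_t$ under $\gamma(\cdot\mid\Gamma)$, treating $\Gamma$ as fixed.

*Replacing the population by $\nu$.* Balls cut at most $(V+1)^{T+1}$ subsets from $V$ points, so sets of the form $\Gamma$ cut at most $(V+1)^{(T+1)t}$. For $V$ independent paths and a function $q$, symmetrization and the subgaussian maximal inequality [12, 17] give
$$\mathbb E\sup_\Gamma\Big|\frac1V\sum_{\text{paths}}q\mathbf 1_\Gamma-\mathbb E_\gamma[q\mathbf 1_\Gamma]\Big|\le C\|q\|_{L^2(\gamma)}\sqrt{\frac{tT\log V}{V}}.$$
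The potential descendants split into $b^{t-1}$ groups of $V$ independent paths, each with one path through every member of generation 1. So the same bound holds for the average over all of them.

Apply the bound to each monomial $q$ of degree at most four in $x_t$. There are at most $(T+1)^4$ of these, each of norm at most $CT^4$. Since $N\ge T^C$, all the errors are at most $N^{-1/3}$ with probability at least $1/2$. Work on that event, and choose $c_1$ so that $b^t\le N^{1/12}$.

Taking $q=1$ gives $\gamma(\Gamma)\ge b^{-t}$, and hence $\nu\le b^t\mathcal N(z,tI)$ as measures. As $t\le T$, Gaussian tail bounds show that the moments of $\nu$ through degree four are at most $CT^4$. The moments of generation $t$ differ from them by at most $CT^4N^{-1/6}$. Both $\alpha$ and $\beta$ are polynomials in these moments, with bounded degree, bounded coefficients and $T^{\mathcal O(1)}$ terms. So their values for generation $t$ and for $\nu$ differ by at most $1$ when $N\ge T^C$.

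*Estimates for $\nu$.* Apply (G5) to the increments of the walk. It gives $\operatorname{Var}_\nu\Phi\le t\,\mathbb E_\nu|\nabla\Phi|^2$. In particular, the eigenvalues $\lambda_i$ of $\Sigma/t$ are at most one.

The relative entropy of $\nu$ with respect to $\mathcal N(z,tI)$ is at most $t\log b$. It is at least that of the Gaussian with the same mean and covariance. Thus
$$\frac{|\mu-z|^2}{2t}+\frac12\sum_i(\lambda_i-1-\log\lambda_i)\le t\log b.$$
It follows that $|\mu|\le CT$. Since $\lambda-1-\log\lambda\ge(1-\lambda)^2/2$ on $(0,1]$, the positive semidefinite matrix $E=I-\Sigma/t$ has $\|E\|_{\rm Fro}^2\le Ct$. For small $c_1$,
$$\alpha\ge t^2(T-2\operatorname{tr}E)\ge t^2\big(T-C\sqrt{tT}\big)\ge\tfrac12t^2T,\qquad \beta\le2t\big(\operatorname{tr}\Sigma+2|\mu|^2\big)\le CtT^2.$$
Hence $\mathcal I_t\ge ct/T$ with probability at least $1/2$. $\blacksquare$

### 5.2 Fixation Under Approximate Ranking

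This section proves Lemma 3. We color the particles red and blue, and construct an approximate submartingale that measures the imbalance between the colors. Its fluctuations force one color out.

Put $L=\log N$ and $\theta=\sqrt{2\log b}>1$. Subtract $\theta$ from every step, so that steps are $\mathcal N(-\theta,1)$. A *configuration* $X$ is a finite nonempty multiset of reals. Define its weight and height by
$$Z(X)=\sum_{x\in X}e^{\theta x},\qquad\psi(X)=\theta^{-1}\log Z(X).$$
At a point $s$, $b$ times the step density equals $e^{-\theta s}$ times the standard normal density. So the weight of the potential descendants of any configuration is a martingale. Likewise, the expected number of potential descendants of $x$ in generation $n$ with ancestral path in a set $\Gamma$ is
$$\mathbb E_x\big[e^{\theta(x-S_n)}\mathbf 1\{(S_0,\dots,S_n)\in\Gamma\}\big],\tag{3}$$
where $S$ is a standard Brownian motion. In Lemmas 4 to 6, $N$ exceeds a sufficiently large constant.

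**Lemma 4 (Descendants in a Strip).** *Let $4\le W\le L$ be an integer, and let $X\subset[1,W-1]$. For an integer $1\le y\le W-2$, let $\nu_y$ count the potential descendants of $X$ in generation $W^2$ that lie in $[y,y+1]$ and whose ancestral paths stay in $[0,W]$. Then*
$$\mathbb E\nu_y\ge cL^{-3}Z(X)e^{-\theta y},\qquad\frac{\operatorname{Var}\nu_y}{(\mathbb E\nu_y)^2}\le\frac{CL^8e^{\theta W}}{Z(X)}.$$

**Proof.** At time $W^2$, Brownian motion killed outside $(0,W)$ has transition density
$$\frac2W\sum_{j\ge1}e^{-j^2\pi^2/2}\sin\frac{j\pi x}W\sin\frac{j\pi x'}W.$$
Since $|\sin j\omega|\le j|\sin\omega|$, the sum is at least half its first term. The density is therefore at least $cW^{-3}$ for $x,x'\in[1,W-1]$. Equation (3) gives the first bound.

Different initial particles contribute independently. So the variance is at most $\mathbb E\nu_y$ plus the expected number of ordered pairs of distinct counted particles that have a common ancestor. A particle at $x$ has at most $e^{\theta(x-y)}$ counted descendants in expectation. The subtrees of its children are independent, so it is the last common ancestor of at most $e^{2\theta(x-y)}$ pairs in expectation.

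Only ancestors with $x\le W$ contribute. Each generation therefore contributes at most $Z(X)e^{\theta W-2\theta y}$. The same quantity bounds $\mathbb E\nu_y$. Thus $\operatorname{Var}\nu_y\le2L^2Z(X)e^{\theta W-2\theta y}$, which gives the second bound. $\blacksquare$

Write $X\succeq Y$ if $X$ has at least as many particles as $Y$, and the $i$th highest particle of $X$ is at least as high as that of $Y$ for every $i\le|Y|$. For $|X|\le N$, let $X'$ consist of the $N$ highest children of $X$, or all of them if there are fewer. Define
$$\varphi_0=\psi,\qquad\varphi_{m+1}(X)=\mathbb E\,\varphi_m(X').$$

Giving equally ranked particles the same steps shows that each $\varphi_m$ is monotone for $\succeq$. Also, $\varphi_m(X+s)=\varphi_m(X)+s$. Jensen's inequality gives $\varphi_1\le\varphi_0$, so $\varphi_{m+1}\le\varphi_m$ by induction. Consequently, if $Y_n$ is obtained from $X$ by $n$ generations of any rule that keeps between $1$ and $N$ children, then
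$$\varphi_m(X)\ge\mathbb E\,\varphi_m(Y_n).\tag{4}$$

Let $P_n=\{-\theta^{-1}\log i:1\le i\le n\}$.

**Lemma 5 (Height Predicts Progress).** *For all $m\ge0$ and $|X|\le N$,*
$$\psi(X)-C\log L\le\varphi_m(X)-\varphi_m(P_N)\le\psi(X).$$

**Proof.** Write $\varphi=\varphi_m$, and list $X$ as $x_1\ge\dots\ge x_n$. Since $ie^{\theta x_i}\le Z(X)$, we have $P_N+\psi(X)\succeq X$. This proves the upper bound. The lower bound takes three steps.

*Padding.* Let $\tilde X$ be $X$ enlarged to $n'\le N$ particles by adding copies of $x_n$. We claim that
$$\varphi(X)\ge\varphi(\tilde X)-C\big(1+\log(n'/n)\big).\tag{5}$$
By iteration, it suffices to treat $n'\le\lceil3n/2\rceil$.

List the steps of two children of $x_1$, then two children of $x_2$, and so on, as $\xi_1,\dots,\xi_{2n}$. Let $\xi^*=\max_q(2q)^{-1}\sum_{l\le2q}|\xi_l|$. Doob's inequality for the reversed martingale of averages gives $\mathbb E\xi^*\le C$.

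For $i\le n'$ put $q=\min\{i,n\}$. Then $i\le2q$ and $2q-i+1\ge q/2$. So the $i$th largest of $\xi_1,\dots,\xi_{2q}$ is at least $-4\xi^*$, and the $i$th highest child is at least $x_q-4\xi^*$. Thus $X'\succeq\tilde X-4\xi^*$, and (4) gives (5).

*Reduction to one site.* Let $[j]$ denote $j$ particles at the origin. Since $\sum_{j\le N}1/j\le1+L$, some $j$ has $je^{\theta x_j}\ge Z(X)/(1+L)$. Also $X\succeq[j]+x_j$. It therefore suffices to prove
$$\varphi([j])\ge\varphi(P_N)+\theta^{-1}\log j-C\log L.\tag{6}$$
By padding or discarding particles, we may assume $L^{20}\le j\le NL^{-20}$.

*Rebuilding the profile.* Set $Z_0=NL^{-10}$ and $W=\lceil\theta^{-1}\log(Z_0L^{-20})\rceil+1$. Place the $j$ particles at $x_0=\theta^{-1}\log(Z_0/j)\in[1,W-1]$. Their weight is $Z_0$.

For $W^2$ generations, keep every particle whose ancestral path has stayed in $[0,W]$, along with one reserve line of descent fixed in advance. If this would ever keep more than $N$ particles, keep only the reserve from then on. In each generation the expected number of particles in the strip is at most $Z_0$, so overflow has probability at most $L^{-8}$.

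By Lemma 4 and Chebyshev's inequality, each $\nu_y$ falls below half its mean with probability at most $CL^{-12}$. Hence, with probability at least $1-CL^{-8}$, there is no overflow and
$$\nu_y\ge L^{-4}Z_0e^{-\theta y}\quad\text{for all integers }1\le y\le W-2.$$

On this event, let $n_0=\lfloor NL^{-15}\rfloor$. For $i\le n_0$, take the largest such $y$ for which the right side is at least $i$. The value $y=1$ qualifies. Whether or not $y=W-2$, we have $y\ge\theta^{-1}\log(Z_0/i)-C\log L$. So the final configuration $Y$ satisfies $Y\succeq P_{n_0}+\theta^{-1}\log Z_0-C\log L$. Padding $P_{n_0}$ to size $N$ gives a configuration above $P_N$. Therefore
$$\varphi(Y)\ge\varphi(P_N)+\theta^{-1}\log Z_0-C\log L.$$

Off this event, (5) gives $\varphi(Y)\ge\varphi(P_N)-CL+x_{\rm res}$. The reserve position $x_{\rm res}$ has $L^2$ norm at most $CL^2$. By Cauchy-Schwarz, the exceptional event lowers the expectation by at most $CL^2\cdot L^{-4}$. Now apply (4) and subtract $x_0$ to obtain (6). $\blacksquare$

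Split the $N$ survivors into nonempty red and blue configurations $R$ and $B$. Children inherit their parent's color. Let $\Delta=|\psi(R)-\psi(B)|$, with $\Delta=\infty$ once a color has died out.

**Lemma 6 (The Leading Color Can Surge).** *Fix $K\ge1$. Suppose that every generation is $1$-accurate. From any two-colored state, with probability at least $L^{-C(b,K)}$, the gap $\Delta$ exceeds its initial value by at least $K\log L$ at some time within $2L^2$ generations.*

**Proof.** Constants in this proof may depend on $K$. Translate and relabel so that $Z(B)\le Z(R)=1$. Put $Q=2L^{\theta K}$.

Let $E_0$ be the event that the potential descendants of $B$ never have weight above $2Z(B)$. It has probability at least $1/2$, and is independent of the potential descendants of $R$. On $E_0$, it suffices for the red survivors to reach weight $Q$.

Define $\lambda(w)=\theta^{-1}\log(w/N)+2$. If the survivors of a generation have total weight at most $w$, then the lowest lies at or below $\lambda(w)-2$. By accuracy, every child in that generation at or above $\lambda(w)$ survives. Put $y_*=\lambda(Q+2)$.

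*Stage 1.* We find a time $n_1\le C\log L$ and an event of probability at least $1/2$, determined by the red potential descendants up to that time. On this event there is a set $Y$ of red potential descendants in generation $n_1$ that lie at or above $y_*+1$, satisfy $L^{-C}\le Z(Y)\le4$, and survive if $E_0$ holds.

If the red particles at or above $y_*+1$ already have weight at least $1/4$, take $n_1=0$. Otherwise put $y_0=\theta^{-1}\log(1/(2N))$. The red particles below $y_0$ have weight at most $1/2$. So those in $[y_0,y_*+1)$ have weight at least $1/4$, and there are at least $cN/Q$ of them.

Let $d=\lambda(6)-y_0$, a positive constant. Let $n_1$ be the least integer with $y_0+dn_1\ge y_*+1$. Follow one fixed line of descent from each of these particles. Independently, each line has probability at least $L^{-C}$ of taking $n_1$ steps that are all at least $d$. By Chebyshev's inequality, at least $NL^{-C}$ lines do so with probability at least $3/4$. Let $Y$ be their endpoints, so that $Z(Y)\ge L^{-C}$.

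With probability at least $3/4$, the red potential descendants have weight at most $4$ through generation $n_1$. When this and $E_0$ hold, the total weight is at most $6$. The successful lines stay at or above $\lambda(6)$ after their first step, so they survive.

*Stage 2.* Let $W$ be the least integer with $y_*+W-2\ge\theta^{-1}\log Q$. Then $4\le W\le L$, $Y\subset[y_*+1,y_*+W-1]$, and $e^{\theta(y_*+W)}\le CQ$. Apply Lemma 4 to $Y-y_*$ with $y=W-2$. Given Stage 1,
$$\Pr\{\nu_y\ge1\}\ge\frac{(\mathbb E\nu_y)^2}{\mathbb E\nu_y^2}\ge L^{-C}.$$
On this event, some line of potential descendants of $Y$ stays at or above $y_*$ and ends at a particle of weight at least $Q$.

Suppose that $E_0$ holds and both stages succeed. If the red survivors had weight below $Q$ throughout, the total weight would stay below $Q+2$. That line would then survive, a contradiction. Finally, $n_1+W^2\le2L^2$. $\blacksquare$

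**Proof of Lemma 3.** From the first inaccurate generation onward, replace the rule by exact selection of the $N$ highest children. We may thus assume that all generations are $\delta$-accurate, with $\delta\le1$.

It suffices to show that, from any two-colored state, one color dies out within $(\log V)^C$ generations with probability at least $1/4$. Repetition then gives a geometric tail. A union bound over the $N$ colorings with a single red particle gives the lemma, after increasing $C$.

*Takeover.* Let $\ell=\lfloor\log_bN\rfloor+1$. Suppose that, for $\ell$ generations, all potential descendants of one particle lie more than $1$ above all potential descendants of the other color. Then the other color dies out. Otherwise, accuracy would force all $b^\ell>N$ of that particle's descendants to survive.

For bounded $N$, this event has probability bounded below for the highest particle, and repetition proves the claim. So assume that $N$ is large.

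*An approximate submartingale.* Fix a horizon $n$. Let $X_s=R_s\cup B_s$ be the survivors at time $s\le n$, and define
$$U_s=2\varphi_{n-s}(X_s)-\varphi_{n-s}(R_s)-\varphi_{n-s}(B_s)\ge0.$$
Set $U_s=\infty$ if a color has died out. The height $\psi(X_s)$ is within $\theta^{-1}\log2$ of the larger of $\psi(R_s)$ and $\psi(B_s)$. So, while both colors are present, Lemma 5 gives
$$|U_s-\Delta_s|\le C_0\log L,$$
with $C_0$ independent of $n$.

Apply Lemma 6 with $K=2C_0+1$, and put $w=\lceil2L^2\rceil$. From any two-colored state at a time $s\le n-w$, the process $U$ rises by at least $1$ within $w$ generations with probability at least $p=L^{-C}$. Now set $j_0=\lceil12L^6/p\rceil$ and $n=j_0w$.

Accuracy implies $X_{s+1}\succeq X_s'-\delta$. Also $R_s'\succeq R_{s+1}$ and $B_s'\succeq B_{s+1}$. Therefore
$$U_{s+1}\ge U_s+\mu_{s+1}-2\delta,\tag{7}$$
where
$$\mu_{s+1}=2\varphi_{n-s-1}(X_s')-\varphi_{n-s-1}(R_s')-\varphi_{n-s-1}(B_s')-U_s.$$
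By the definition of $\varphi$, the variable $\mu_{s+1}$ has conditional mean zero. Each $\varphi_m$ is monotone and commutes with translations, so $\mu_{s+1}$ is $4$-Lipschitz in the maximum norm of the $V$ steps. Setting $\mu_{s+1}=0$ once a color has died out, we get $\mathbb E\max_{s\le n}\mu_s^2\le C\log(Vn)\le CL$.

*Escape.* Let $\zeta$ be the first time $s\le n$ with $U_s\ge L^3$, or $\infty$ if there is none. We claim that $\Pr\{\zeta\le n\}\ge1/2$. Assume $\zeta>0$. Define $\tilde U_s=U_s$ for $s<\zeta$, and $\tilde U_s=\max\{L^3,U_{\zeta-1}+\mu_\zeta\}$ for $s\ge\zeta$. Then $\tilde U$ satisfies (7) for $s<\zeta$, and $\mathbb E\max_s\tilde U_s^2\le2L^6+CL$.

Divide time into successive blocks. A block ends when $U$ has risen by $1$ since the block began, when $w$ generations have passed, or at $\zeta$, whichever comes first. Consider one of the first $j_0$ blocks, starting at $s<\zeta$ and ending at $s'$. Write $\Xi=\tilde U_{s'}-\tilde U_s$.

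Optional stopping gives $\mathbb E[\Xi\mid\mathcal F_s]\ge-2\delta w$. With conditional probability at least $p$, either $\Xi\ge1$ or $s'=\zeta$. Since $0\le\tilde U_s\le L^3$ and $\tilde U_{s'}^2-\tilde U_s^2=2\tilde U_s\Xi+\Xi^2$,
$$\mathbb E\big[\tilde U_{s'}^2-\tilde U_s^2+\mathbf 1\{s'=\zeta\}\,\big|\,\mathcal F_s\big]\ge p-4\delta wL^3\ge\frac p2,$$
provided $\delta\le p/(8wL^3)$. This holds for $\delta=(\log V)^{-C}$ with $C$ large.

If $\zeta>n$, then all $j_0$ blocks start before $\zeta$. Summing over the blocks gives
$$\frac{pj_0}2\Pr\{\zeta>n\}\le2L^6+CL+1\le3L^6,$$
which proves the claim.

At time $\zeta$, either a color has died out, or $\Delta_\zeta\ge L^3-C_0\log L$. The height of a configuration is within $L$ of its highest particle. So, in the second case, some particle lies at least $L^3/2$ above every particle of the other color. With probability at least $1/2$, none of the at most $2bN^2$ steps taken by potential descendants in the next $\ell$ generations exceeds $L$ in absolute value. The takeover argument then applies.

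Thus one color dies out within $n+\ell\le(\log V)^C$ generations with probability at least $1/4$. $\blacksquare$
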